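# The Exact Smoothness Threshold for Measure Based Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bousquet, Chapelle and Hein showed that, for a Lipschitz density $p$ and a fixed smooth function $f$, the graph regularizer tends to $\int|\nabla f|^2p^2$. We determine how smooth $p$ must be for this limit to survive minimization over $f$, when $p$ is allowed to vanish. Variational convergence holds for all densities on $\mathbb R^d$ with modulus of continuity of order $\omega$ if and only if $\int_0^1(r/\omega(r))^{1-1/d}\,dr/r=\infty$. When the integral is finite, there is such a density for which neither the Gaussian graph nor the neighborhood graph has any variational limit. We also derive the consequences for finite samples.

## 1 Introduction

Unlabeled data help a learning algorithm through an assumption that ties the labels to the distribution $P$ of the inputs. Graph methods rely on the following one.

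> *A decision function should pay little for changing where the data are scarce.*

Given a sample $x_1,\dots,x_m$ from a density $p$ on $\mathbb R^d$, a kernel $K$ and a bandwidth $t$, these methods penalize

$$R_m(f)=\frac1{m(m-1)t^{d+2}}\sum_{i,j}(f(x_i)-f(x_j))^2K(|x_i-x_j|/t).\tag{1}$$

The expectation of this penalty is

$$E_t(f)=\frac1{t^{d+2}}\iint(f(x)-f(y))^2K(|x-y|/t)\,p(x)p(y)\,dx\,dy.\tag{2}$$

Normalize $K$ by $\int|h|^2K(|h|)\,dh=d$. Proposition 4.1 of Bousquet, Chapelle and Hein [3] states that, for Lipschitz $p$ and a fixed smooth $f$,

$$\lim_{t\to0}E_t(f)=\int|\nabla f|^2p^2.\tag{3}$$

An algorithm, however, minimizes over $f$, so its output depends on $t$ and need not be smooth. The relevant notion is then that of Mosco. We say that $E_t$ *converges variationally* to $S$ if, along every sequence $t_n\to0$:

- $\liminf E_{t_n}(f_n)\ge S(f)$ whenever $f_n\to f$ weakly in $L^2(P)$;
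- every $f\in L^2(P)$ is the strong limit of some $f_n$ with $\limsup E_{t_n}(f_n)\le S(f)$.

For constant $p$, the pointwise and variational limits go back to [2] and [13]. García Trillos and Slepčev [6] treat continuous densities bounded above and below on a Lipschitz domain. A positive lower bound is also assumed in recent work on optimal rates [5] and on intersecting manifolds [4]. Weighted versions of the results of [2, 13], with bounded and uniformly continuous limit weights, appear in [10, 14]. To our knowledge, these works do not determine the cost of a function that jumps across an irregular zero set of $p$. Yet that is where the assumption above invites the decision boundary to go.

We give a necessary and sufficient condition. Let $\omega$ be a concave modulus of continuity. The limit (3) holds variationally for all densities with $|p(x)-p(y)|\le C\omega(|x-y|)$ if and only if

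$$\int_0^1\Big(\frac r{\omega(r)}\Big)^{1-1/d}\frac{dr}r=\infty.\tag{4}$$

Nothing is assumed about the support, the zero set or the tails of $p$. For $d=1$ the condition always holds. For $d\ge2$ it fails for every Hölder exponent below one, and it holds for $\omega(r)\sim r\log^a(1/r)$ exactly when $a\le d/(d-1)$.

In section 2 we remove the smoothness of $p$ from (3) and enclose all variational limits between two functionals. In section 3 we show that these coincide under (4). Section 4 states the main theorem and constructs a density with no limit when (4) fails. Section 5 returns to the sample regularizer (1).

## 2 Regularization with a rough density

A *kernel* is any measurable $K\ge0$ with the above normalization. By symmetry, $\int hh^\top K(|h|)\,dh$ is the identity matrix. The letters $c,C$ denote positive constants that may change from line to line, and $|A|$ is the volume of a set $A$.

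For a fixed function, continuity of $p$ plays no role.¹

**Proposition 2.1** *The limit (3) holds for every kernel, every density $p\in L^2(\mathbb R^d)$ and every Lipschitz function $f$.*

**Proof:** We have

$$E_t(f)=\int K(|h|)\int\Big(\frac{f(x+th)-f(x)}t\Big)^2p(x)p(x+th)\,dx\,dh.$$

The inner integral is at most $\mathrm{Lip}(f)^2|h|^2\|p\|_2^2$. It tends to $\int(\nabla f\cdot h)^2p^2$ by Rademacher's theorem and the continuity of translations in $L^2$. Dominated convergence finishes the proof. □

There are two natural extensions of the right side of (3) to $L^2(P)$. The first is the lower semicontinuous envelope

$$S_+(f)=\inf\Big\{\liminf_n\int|\nabla g_n|^2p^2:\ g_n\in C_c^\infty(\mathbb R^d),\ g_n\to f\text{ in }L^2(P)\Big\}.$$

For the second, let $\Omega$ be the largest open set on which $1/p$ is locally square integrable. Put

$$S_-(f)=\int_\Omega|\nabla f|^2p^2\quad\text{if }f\in W^{1,1}_{\rm loc}(\Omega),$$

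and $S_-(f)=\infty$ otherwise. Extensions of these two kinds can differ, which is the Lavrentiev phenomenon for weighted Sobolev spaces [16].

**Proposition 2.2** *Let $p\in L^2(\mathbb R^d)$ and $t_n\to0$. For every kernel, the first requirement of variational convergence holds with $S_-$, and the second holds with $S_+$. In particular $S_-\le S_+$.*

**Proof:** The second requirement follows from Proposition 2.1 by a diagonal argument.

For the first, pass to a subsequence with $E_{t_n}(f_n)\to\Lambda<\infty$, and write $t=t_n$. Let $0\le K'\le K$ be bounded with bounded support and $\sigma=\frac1d\int|h|^2K'(|h|)\,dh>0$. For $\xi\in C_c^\infty(\Omega;\mathbb R^d)$ and small $t$,

$$\iint\frac{f_n(x+th)-f_n(x)}t\,h\cdot\xi(x)\,K'\,dh\,dx=\int f_n(x)\int h\cdot\frac{\xi(x-th)-\xi(x)}t\,K'\,dh\,dx.$$

The inner integral on the right tends uniformly to $-\sigma\operatorname{div}\xi$. It is supported in a fixed compact set on which $1/p$ is integrable. Weak convergence in $L^2(P)$ therefore gives the limit $-\sigma\int f\operatorname{div}\xi$.

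By Cauchy–Schwarz, the square of the left side is at most

$$E_t(f_n)\iint\frac{(h\cdot\xi(x))^2K'(|h|)}{p(x)p(x+th)}\,dh\,dx\ \longrightarrow\ \Lambda\sigma\|\xi/p\|_2^2,$$

where we used $1/p\in L^2_{\rm loc}(\Omega)$. Letting $K'\uparrow K$ gives $|\int f\operatorname{div}\xi|\le\sqrt\Lambda\,\|\xi/p\|_2$. By the Riesz theorem, $\nabla f=G/p$ in $\Omega$ with $\|G\|_2^2\le\Lambda$. □

On the line the two extensions agree. This is a classical fact in the spirit of [7, 12], and we include the argument.

**Proposition 2.3** *If $d=1$ and $p\in L^2(\mathbb R)$, then $S_+=S_-$.*

**Proof:** Let $S_-(f)<\infty$. It suffices to show that $(f,f'1_\Omega)$ lies in the closure of $\{(g,g'):g\in C_c^\infty\}$ in $L^2(p\,dx)\times L^2(p^2dx)$.

Let $(u,b)$ be orthogonal to this subspace. Then $\xi=bp^2$ belongs to $W^{1,1}(\mathbb R)$, with $\xi'=up$. In particular $\xi$ is continuous and vanishes at infinity. On $\{\xi\ne0\}$ we have $1/p=|b|p/|\xi|$, so this open set is contained in $\Omega$.

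Hence $\xi_\eta=\operatorname{sign}(\xi)(|\xi|-\eta)_+$ has compact support in $\Omega$, and $\int_\Omega(f\xi_\eta'+f'\xi_\eta)=0$. Let $\eta\to0$. Since $\xi'=0$ almost everywhere on $\{\xi=0\}$, dominated convergence shows that $(u,b)$ is orthogonal to $(f,f'1_\Omega)$. □

## 3 Geometry of the zero density set

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. Let $\mathcal P_\omega$ be the set of densities $p$ for which there are a constant $C$ and a function $q\ge0$ with

$$q/C\le p\le Cq,\qquad|q(x)-q(y)|\le\omega(|x-y|).$$

Such a density need not be continuous. It is bounded, since $q$ is integrable and uniformly continuous. It is also locally bounded below on the open set $\{p>0\}$.

In this section $d\ge2$. We want to cut functions off near the zeros of $p$ at negligible cost. The obvious cutoff, a function of the distance to the zero set, achieves this when $\int_0dr/\omega(r)=\infty$. To reach (4) we must also use the fact that there is room for only a limited number of short routes to the zero set.

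Define

$$L(r)=\big(r^{d-1}\omega(r)\big)^{1/d},\qquad\Phi(L(r))=1/\omega(r).$$

The function $L$ is an increasing bijection of $(0,\infty)$, and $\Phi$ is nonincreasing. At $s=L(r)$,

$$s\Phi(s)=(r/s)^{d-1}=(r/\omega(r))^{1-1/d},\tag{5}$$

so $s\Phi(s)$ is nondecreasing by concavity of $\omega$. Since $2^{1-1/d}\le L(2r)/L(r)\le2$, summing over dyadic values of $r$ shows that

$$\text{(4) holds}\iff\int_0^1\Phi(s)\,ds=\infty.\tag{6}$$

**Proposition 3.1** *Assume (4). Let $U\subset\mathbb R^d$ be bounded and open, and let $\delta(x)=\operatorname{dist}(x,U^c)$. For every compact $A\subset U$ and every $\eta>0$, there is $\zeta\in C_c^\infty(U)$ with $0\le\zeta\le1$, $\zeta=1$ on $A$, and*

$$\int|\nabla\zeta|^2\omega(\delta)^2<\eta.$$

**Proof:** Since $A$ meets finitely many components of $U$, we may assume that $U$ is connected.

*Reduction to a network.* Take a Whitney decomposition of $U$ [15, Chapter VI]. It consists of closed cubes $Q$ whose diameters satisfy $r_Q\le\operatorname{dist}(Q,U^c)\le4r_Q$. Each cube touches boundedly many others, all of comparable size. Put $c_Q=r_Q^{d-2}\omega(r_Q)^2$, and join touching cubes by an edge of conductance $c_Q+c_{Q'}$.

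If $(\varphi_Q)$ is the Whitney partition of unity and $\zeta=\sum w_Q\varphi_Q$, then

$$\int|\nabla\zeta|^2\omega(\delta)^2\le C\sum_{Q\sim Q'}(c_Q+c_{Q'})(w_Q-w_{Q'})^2.$$

We use the standard alternative for infinite, connected, locally finite networks [11, Chapters 2 and 3].

- In the recurrent case, there are finitely supported functions with values in $[0,1]$, equal to one on any prescribed finite set, and of arbitrarily small energy.
- In the transient case, there is a random infinite self-avoiding path $\gamma$ with $\sum_e\Pr(e\in\gamma)^2/c(e)<\infty$, where $c(e)$ is the conductance. It is obtained by following the unit current flow to infinity.

The recurrent case gives the proposition, so suppose that the network is transient. Then $\sum_Q\Pr(Q\in\gamma)^2/c_Q<\infty$. By Cauchy–Schwarz, for deterministic numbers $\rho_Q\ge0$,

$$\sum_Qc_Q\rho_Q^2<\infty\quad\Longrightarrow\quad\sum_{Q\in\gamma}\rho_Q<\infty\ \text{ almost surely}.\tag{7}$$

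Taking $\rho_Q=r_Q$ shows that $\gamma$ converges to a random point $z\in\partial U$.

*Two convergent series.* Put

$$D_Q=\operatorname{dist}(z,Q),\qquad L_Q=L(r_Q),\qquad M_Q=\sup_{s>0}s^{-d}\Pr(D_Q\le s).$$

Then $M_Q\ge(\operatorname{diam}U)^{-d}$. Since $D_Q\ge r_Q$, the number $M_Q$ is at most a constant times the Hardy–Littlewood maximal function of the law of $z$, evaluated at any point of $Q$. The weak type $(1,1)$ inequality and $|U|<\infty$ give

$$\sum_Qr_Q^dM_Q^\beta<\infty\qquad(0<\beta<1).\tag{8}$$

Define

$$a_Q=M_Q^{1/4}\frac{r_Q}{\omega(r_Q)},\qquad b_Q=M_Q^{-1/8}\frac{r_Q^d}{L_Q^{1/2}D_Q^{d-1/2}}\,1_{\{D_Q\le L_Q\}}.$$

We have $c_Qa_Q^2=r_Q^dM_Q^{1/2}$, so $\sum_{Q\in\gamma}a_Q<\infty$ almost surely by (7) and (8). Splitting the range of $D_Q$ dyadically gives

$$\mathbb E\big[D_Q^{1/2-d}1_{\{D_Q\le L_Q\}}\big]\le CM_QL_Q^{1/2}.$$

Thus $\mathbb E\sum_Qb_Q\le C\sum_Qr_Q^dM_Q^{7/8}<\infty$.

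*The contradiction.* We claim that $r_Q\Phi(D_Q)\le C(a_Q+b_Q)$. If $D_Q>L_Q$, then

$$r_Q\Phi(D_Q)\le r_Q\Phi(L_Q)\le Ca_Q.$$

If $D_Q\le L_Q$, let $\theta=1/(d-\frac12)\le\frac23$. Using $r_Q/\omega(r_Q)=(r_Q/L_Q)^d$ and (5), we get

$$a_Q+b_Q\ge a_Q^{1-\theta}b_Q^\theta=M_Q^{(2-3\theta)/8}\,r_Q\,\frac{L_Q\Phi(L_Q)}{D_Q}\ge c\,r_Q\Phi(D_Q),$$

because $s\Phi(s)$ is nondecreasing. This proves the claim, so $\sum_{Q\in\gamma}r_Q\Phi(D_Q)<\infty$ almost surely.

The union of the cubes of $\gamma$ is connected and accumulates at $z$. Hence the intervals $[D_Q,D_Q+r_Q]$, $Q\in\gamma$, cover some interval $(0,s_0)$. As $\Phi$ is nonincreasing, the last sum is at least $\int_0^{s_0}\Phi$, which is infinite by (6). □

Counting the holes near a boundary point in order to bound the size of the boundary is an idea from the study of harmonic measure and mean porosity [8, 9]. The series $\sum b_Q$ is a count of this kind.

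**Corollary 3.2** *Let $d\ge2$, assume (4), and let $p\in\mathcal P_\omega$. Every $f\in L^2(P)\cap W^{1,1}_{\rm loc}(\{p>0\})$ satisfies*

$$S_+(f)\le\int_{\{p>0\}}|\nabla f|^2p^2.$$

*In particular $S_+=S_-$.*

**Proof:** Assume that the integral is finite. By lower semicontinuity of $S_+$ and truncation, we may assume that $f$ is bounded. We may also assume that $f$ vanishes outside a ball $B(0,R)$, since a cutoff at scale $R$ adds at most $C\|f\|_\infty\|p\|_2/R$ to $\|p\nabla f\|_2$.

Let $U=\{p>0\}\cap B(0,R+1)$. On $U\cap B(0,R)$ we have $p\le C\omega(\delta)$, because either $\delta\ge1$ or a nearest point of $U^c$ is a zero of $p$. With $\zeta$ from Proposition 3.1,

$$\|p\nabla(\zeta f)\|_2\le\|p\nabla f\|_2+C\|f\|_\infty\sqrt\eta.$$

The function $\zeta f$ is in $H^1(\mathbb R^d)$ and has compact support, so mollification gives $S_+(\zeta f)\le\|p\nabla(\zeta f)\|_2^2$. Let $A\uparrow U$ and $\eta\to0$. The last assertion follows from $\{p>0\}\subset\Omega$. □

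## 4 Limit of the graph regularizer

Call a kernel *regular* if it is bounded below by a positive constant near $0$ and $(1+r)^NK(r)$ is bounded for every $N$. Both examples in [3], the Gaussian kernel and the indicator of $[0,1]$, are regular once normalized.

**Theorem 4.1** *Let $\omega$ be a modulus.*

*(a) If (4) holds, then for every $p\in\mathcal P_\omega$ and every kernel, $E_t$ converges variationally to $S_-=S_+$. When $d=1$ this is true for every density $p\in L^2(\mathbb R)$.*

*(b) If (4) fails, there are a compactly supported density with $|p(x)-p(y)|\le C\omega(|x-y|)$ and an indicator function $f_0$ with the following property. For every regular kernel there are sequences $t_n,t_n'\to0$ such that:*

- *$E_{t_n}(f_n)\to0$ for some $f_n$ converging strongly to $f_0$ in $L^2(P)$;*
- *$\liminf E_{t_n'}(f_n)>0$ for all $f_n$ converging weakly to $f_0$ in $L^2(P)$.*

*In particular, $E_t$ does not converge variationally to any functional.*

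**Proof:** Part (a) follows from Propositions 2.2 and 2.3 and Corollary 3.2.

For (b), note that $d\ge2$. We build two interlaced trees of thin tubes that accumulate on a common set of positive volume. We then estimate, from above and from below, the cost of giving the two trees different labels.

**Step 1: scales.** Let

$$\ell_j=3^{-j},\qquad L(r_j)=\ell_j,\qquad v_j=(r_j/\ell_j)^{d-1}=\ell_j/\omega(r_j).$$

Then $r_{j+1}\le r_j\le9r_{j+1}$, and $\sum v_j<\infty$ by (5) and (6). Choose $\varepsilon_j\in(0,1]$ with

$$\frac23\le\frac{\varepsilon_{j+1}}{\varepsilon_j}\le\frac32,\qquad\sum_j\frac{v_j}{\varepsilon_j^2}<\infty,\qquad\liminf\varepsilon_j=0,\qquad\limsup\varepsilon_j=1.\tag{9}$$

For instance, take $\varepsilon_j=1$ except on a sequence of excursions. The $n$-th excursion descends geometrically to $(2/3)^n$ and returns, and it starts so late that it contributes at most $2^{-n}$ to the sum.

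Consider lattices of two colors,

$$Z_j^0=\ell_j\mathbb Z^d,\qquad Z_j^1=\ell_j(\mathbb Z+\tfrac12)^d,$$

and note that $Z_{j-1}^i\subset Z_j^i$. Let $G_j(s)$ be the $s$-neighborhood of all axis-parallel lines through points of $Z_j^0\cup Z_j^1$. Counting lines gives, for all $x$, $s$ and $\rho$,

$$|G_j(s)\cap B(x,\rho)|\le C\rho\,s^{d-1}(1+\rho/\ell_j)^{d-1}.\tag{10}$$

Since $\sum v_j<\infty$, we can fix $j_0$ so large that $r_j\le\ell_j$ for $j>j_0$ and the set

$$F=(0,\ell_{j_0}/2)^d\setminus\bigcup_{j>j_0}G_j(20d\,r_j)$$

has positive volume. After removing a null set, each $z\in F$ has a unique nearest point $u_j^i(z)$ in every $Z_j^i$. The points $u_{j_0}^i$ do not depend on $z$, and $u_j^i(z)-u_{j-1}^i(z)\in\{0,\pm\ell_j\}^d$.

**Step 2: the density.** For $z\in F$ and $j>j_0$, join $u=u_{j-1}^i(z)$ to each point of $u+\{0,\pm\ell_j\}^d$ by the path that changes the coordinates one at a time, in the order $1,\dots,d$. Call the union of these paths the *star* $H_j^i(z)$. All its points are within $2d\ell_j$ of $z$.

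Let $H_j^i=\bigcup_{z\in F}H_j^i(z)$, and let $T_j^i$ be the open $r_j$-neighborhood of $H_j^i$. We claim that

$$\operatorname{dist}(T_j^i,T_{j'}^{1-i})\ge\max(2r_j,\ \ell_{j'}/4)\qquad(j\le j').\tag{11}$$

Let $x\in H_j^i$, $x'\in H_{j'}^{1-i}$ and $\Delta=|x-x'|$. We first show that $\Delta\ge\ell_{j'}/2$. The one-dimensional lattices of the two colors at level $j'-1$ are $\frac32\ell_{j'}$ apart, and each coordinate of $x'$ is within $\ell_{j'}$ of the one of its own color.

- If $j<j'$, some coordinate of $x$ belongs to the other lattice, which gives the bound.
- If $j=j'$ and one of the two points lies on a leg in direction $1$, the same argument applies to the second coordinate, exchanging the points if necessary.
- Otherwise $j=j'$ and the first coordinates lie in level $j$ lattices of different colors, which are $\ell_j/2$ apart.

Next, the definition of $F$ gives $\Delta\ge20d\,r_j-2d\ell_{j'}\ge20d\,r_j-4d\Delta$, so $\Delta\ge4r_j$. Thickening the stars reduces distances by at most $2r_j\le\Delta/2$. This proves (11).

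Define

$$q(x)=\sup_{i\in\{0,1\},\ j>j_0}\varepsilon_j\,\omega(r_j)\Big(1-\frac{\operatorname{dist}(x,H_j^i)}{r_j}\Big)_+,\qquad p=q\Big/\!\int q.$$

By concavity, $\omega(r_j)\min(1,s/r_j)\le\omega(s)$. Hence each term has modulus $\omega$, and so does $q$. The sets $T^i=\bigcup_jT_j^i$ are disjoint and their union is $\{p>0\}$. We take $f_0=1_{T^0}$.

Fix a ball $B$ containing the unit neighborhood of the support of $p$. Given a regular kernel, choose $\rho_0>0$ with $K\ge c$ on $[0,3\rho_0]$. For small $t$, put $\tau=\rho_0t$ and let $k=k(t)$ be the first index with $\sqrt d\,\ell_k\le\tau$. Thus $\ell_k$ is comparable to $t$. The constants below do not depend on $t$.

**Step 3: an upper bound.** We construct functions $f_t$ with

$$f_t\to f_0\ \text{ in }L^2(P),\qquad E_t(f_t)\le C\varepsilon_k^2.\tag{12}$$

Put $\alpha=1/(8d+8)$, $N=(d+2)/\alpha$ and $\lambda_j=3^{k-j}$. Define

$$a_j^i(x)=\lambda_j^{d+1}\Big(1+\frac{\operatorname{dist}(x,T_j^i)}{\ell_k}\Big)^{-N},\qquad\pi^i=1+\sum_{j_0<j\le k}a_j^i,\qquad f_t=1_{\{\pi^0>\pi^1\}}.$$

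For fixed $x\in T_j^i$ we have $\pi^i(x)\to\infty$ as $t\to0$. Meanwhile $\pi^{1-i}(x)$ stays bounded, because $\operatorname{dist}(x,T^{1-i})\ge2r_j$ and $N>d+1$. This gives the convergence in (12).

For the energy we need two estimates. The first is

$$P(B(x,\ell_k))\le C\varepsilon_k\ell_k^{d+1}\big(\pi^0(x)+\pi^1(x)\big).\tag{13}$$

By (10), a level $j>k$ contributes at most $C\varepsilon_j\ell_j\ell_k^d$ to this mass. By (9), these contributions sum to at most $C\varepsilon_k\ell_k^{d+1}$. A set $T_j^i$ with $j\le k$ contributes only if it meets the ball, and then at most

$$C\varepsilon_j\omega(r_j)r_j^{d-1}\ell_k=C\varepsilon_j\lambda_j^d\ell_k^{d+1}\le C\varepsilon_k\lambda_j^{d+1}\ell_k^{d+1}.$$

This proves (13).

The second estimate is

$$\|\min(\pi^0,\pi^1)\|_{L^2(B)}\le C.\tag{14}$$

Let $j\le j'\le k$ and $s=\ell_k\lambda_j^\alpha$, and consider $\min(a_j^i,a_{j'}^{1-i})$ at a point $x\in B$.

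- If $x$ is at distance at least $s$ from $T_j^i$ or from $T_{j'}^{1-i}$, the minimum is at most $1/\lambda_j$.
- Otherwise (11) gives $\ell_{j'}\le8s$ and $r_j\le s$. The minimum is then at most $C\lambda_j^{1/8}$, and $x$ lies in $G_j(2s)\cap B$, whose volume is at most $C\lambda_j^{-3/4}$.

The $L^2(B)$ norm of this minimum is therefore at most $C\lambda_j^{-1/4}$. The minimum of two sums of nonnegative terms is at most the sum of all pairwise minima. Since $\sum_{j\le k}(k-j+1)\lambda_j^{-1/4}\le C$, we obtain (14).

Now tile space by cubes of diameter $\ell_k$. Suppose that $Q,Q'$ are at distance $\rho\ell_k$ and that $f_t$ is not constant on $Q\cup Q'$. Then $\pi^0=\pi^1$ at some point of the convex hull of $Q\cup Q'$. Moreover $\pi^i(x)\le(1+|x-y|/\ell_k)^N\pi^i(y)$ for all $x,y$. Hence (13) gives

$$P(Q)P(Q')\le C\varepsilon_k^2\ell_k^{2d+2}(1+\rho)^{4N}\inf_Q\min(\pi^0,\pi^1)^2.$$

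Sum over $Q'$ using the rapid decay of $K$, and then over the cubes $Q$ meeting the support of $p$. This yields

$$E_t(f_t)\le C\varepsilon_k^2\int_B\min(\pi^0,\pi^1)^2,$$

and (12) follows from (14).

**Step 4: a lower bound.** Write $f_A$ for the Lebesgue mean of $f$ over $A$, and let $B^i=B(u_{j_0}^i,r_{j_0+1}/2)\subset T^i$. We show that, for small $t$ and every $f\in L^2(P)$,

$$|f_{B^0}-f_{B^1}|\le C\varepsilon_k^{-1}E_t(f)^{1/2}.\tag{15}$$

For a set $A$, put

$$I(A)=\iint_{A\times A}|f(x)-f(y)|\,1_{\{|x-y|\le3\tau\}}\,dx\,dy.$$

Fix $z\in F$ and $j_0<j\le k$. Let $N_j^i(z)$ be the $r_j/2$-neighborhood of $H_j^i(z)$, and let $R_j=\max(r_j/2,\tau)$. A *block* of level $j$ is a set $A=N_j^i(z)\cap B(u,R_j)$ with $u\in H_j^i(z)$. Its volume is comparable to $R_jr_j^{d-1}$, and

$$\frac1{|A|}\int_A|f-f_A|\le C\,\frac{R_j^{d-1}}{t^{d+1}r_j^{2d-2}}\,I(A).\tag{16}$$

If $R_j=\tau$, this is immediate because $\operatorname{diam}A\le2\tau$. Otherwise $A$ is a ball. Cut each segment $[x,y]\subset A$ into $\kappa=\lceil R_j/\tau\rceil$ equal pieces. The map from $(x,y)$ to the endpoints of a given piece has Jacobian $\kappa^{-d}$, so $\iint_{A\times A}|f(x)-f(y)|\le\kappa^{d+1}I(A)$. This gives (16).

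For each color $i$ and $j=j_0+1,\dots,k$, follow the path from $u_{j-1}^i(z)$ to $u_j^i(z)$. Place blocks of level $j$ at both ends and at arc length intervals $R_j/2$. The resulting chain starts with $B^i$, and the blocks of any one level have bounded overlap.

Consecutive blocks share a fixed fraction of their volumes. This remains true at a change of level, because the radii are comparable and the two stars share a segment of length $\ell_{j+1}$ starting at $u_j^i(z)$. The difference of consecutive means is therefore controlled by (16) for the two blocks.

The last blocks $A^0,A^1$ of the two chains have $R_k=\tau$ and centers at distance at most $\tau$. Thus

$$|f_{A^0}-f_{A^1}|\le\frac{I(A^0\cup A^1)}{|A^0||A^1|}.$$

Adding all these differences gives

$$|f_{B^0}-f_{B^1}|\le C\sum_{j_0<j\le k}\frac{R_j^{d-1}}{t^{d+1}r_j^{2d-2}}\,I\big(N_j^0(z)\cup N_j^1(z)\big).$$

Integrate over $z\in F$. A given point belongs to $N_j^i(z)$ only for $z$ in a set of volume at most $C\ell_j^d=C\omega(r_j)r_j^{d-1}$. On $N_j^i(z)$ we have $\omega(r_j)\le Cp/\varepsilon_j$. Put

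$$V_j=G_j(r_j)\cap B,\qquad\psi_j(x,y)=\varepsilon_j^{-1}(R_j/r_j)^{d-1}1_{V_j}(x)1_{V_j}(y),$$

and let $d\mu=t^{-d}1_{\{|x-y|\le3\tau\}}\,dx\,dy$. We obtain

$$|f_{B^0}-f_{B^1}|\le C\int\frac{|f(x)-f(y)|}t\sqrt{p(x)p(y)}\,\sum_j\psi_j\,d\mu\le CE_t(f)^{1/2}\Big\|\sum_j\psi_j\Big\|_{L^2(\mu)}.$$

It remains to bound the last norm. For the levels with $r_j\le2\tau$, (10) and (9) give

$$\|\psi_j\|_{L^2(\mu)}^2\le C\varepsilon_j^{-2}(t/r_j)^{d-1}v_j=C\varepsilon_j^{-2}(t/\ell_j)^{d-1}\le C\varepsilon_k^{-2}(3/4)^{k-j}.$$

Their norms sum to at most $C/\varepsilon_k$.

For the other levels, $\psi_j\le\varepsilon_j^{-1}1_{V_j}(x)$. Covering $V_j$ by cubes of side $\ell_l$ and applying (10) twice gives $|V_j\cap V_l|\le Cv_l(v_j+3^{j-l})$ for $j\le l$. The squared norm of the sum over these levels is therefore at most

$$C\sum_{j\le l}\frac{v_l(v_j+3^{j-l})}{\varepsilon_j\varepsilon_l}\le C\Big(\sum_j\frac{v_j}{\varepsilon_j}\Big)^2+C\sum_l\frac{v_l}{\varepsilon_l^2},$$

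which is finite by (9). This proves (15).

**Step 5: conclusion.** As $t\to0$, the index $k(t)$ takes every large integer value. Choose $t_n$ with $\varepsilon_{k(t_n)}\to0$. Then (12) gives the first assertion of (b).

Choose $t_n'$ with $\varepsilon_{k(t_n')}\to1$. The density is bounded below on $B^0\cup B^1$, so $f\mapsto f_{B^0}-f_{B^1}$ is a continuous linear functional on $L^2(P)$. It equals one at $f_0$, and (15) gives the second assertion. □

By Proposition 2.1, the density in (b) satisfies (3) for every Lipschitz function, so testing fixed smooth functions cannot reveal the failure. Fractal contact sets were used in [1] to produce Lavrentiev gaps for local functionals. Here the tubes are tuned so that their mean density at scale $t$ is of order $\varepsilon_kt$, which makes the graph alternately separate and connect the two clusters.

## 5 Consequences for finite samples

Let $(x_i,y_i)$ be independent copies of $(x,y)$, where $x$ has density $p$ and $|y|\le1$. Fix $\lambda>0$. Let $\hat f_m$ minimize $J_m$ over functions on the sample, and let $f^*$ minimize $J$ over $L^2(P)$, where

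$$J_m(f)=\frac1m\sum_i(f(x_i)-y_i)^2+\lambda R_m(f),\qquad J(f)=\mathbb E(f(x)-y)^2+\lambda S_+(f).$$

Corollary 3.2 lets us work away from the zeros of $p$, where the graph can be compared with (2) in the spirit of [6].

**Proposition 5.1** *Let $d\ge2$, assume (4), and let $p\in\mathcal P_\omega$. Let $K$ be a bounded nonincreasing kernel. If $t=t_m\to0$ and $mt_m^d/\log m\to\infty$, then*

$$\frac1m\sum_i\big(\hat f_m(x_i)-f^*(x_i)\big)^2\to0\quad\text{in probability}.$$

**Proof:** We first show that $\liminf J_m(\hat f_m)\ge J(f^*)$ almost surely. Truncation gives $|\hat f_m|\le1$, and comparison with the zero function gives $R_m(\hat f_m)\le1/\lambda$.

Choose $\eta_m\to0$ so slowly that $m(\eta_mt)^d/\log m\to\infty$ and $t^2\eta_m^{-d}\to0$. Tile space by cubes of diameter $\eta_mt$. By Bernstein's inequality and the Borel–Cantelli lemma, the following holds almost surely. For every compact $A\subset\{p>0\}$, uniformly over the cubes $Q$ meeting $A$,

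$$\frac1m\sum_iy_i^a1_Q(x_i)=\mathbb E[y^a1_Q(x)]+o(P(Q)),\qquad a=0,1,2.\tag{17}$$

Let $\tilde f_m$ equal the sample mean of $\hat f_m$ on each cube, and zero on empty cubes. Pass to a subsequence that realizes the lower limit and along which $\tilde f_m\to f$ weakly in $L^2(P)$.

Fix $\eta>0$ and put $K'(r)=K(r+\eta)1_{\{r\le1/\eta\}}$. By Jensen's inequality and (17), the integral (2) for $\tilde f_m$ and $K'$, restricted to $A\times A$, is at most $(1+o(1))R_m(\hat f_m)$. For $\xi$ supported in the interior of $A$, the proof of Proposition 2.2 uses only this restricted integral. Letting $\eta\to0$, exhausting $\{p>0\}$ and applying Corollary 3.2, we get

$$\liminf R_m(\hat f_m)\ge\int_{\{p>0\}}|\nabla f|^2p^2\ge S_+(f).$$

Keeping in (1) only the pairs that lie in a common cube gives

$$\frac1m\sum_{Q\cap A\ne\emptyset}\ \sum_{x_i\in Q}(\hat f_m-\tilde f_m)^2(x_i)\le C_At^2\eta_m^{-d}R_m(\hat f_m)\to0.$$

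By (17) and weak lower semicontinuity, the empirical loss therefore has lower limit at least $\mathbb E[1_A(x)(f(x)-y)^2]$. Exhausting $\{p>0\}$ gives $\liminf J_m(\hat f_m)\ge J(f)\ge J(f^*)$.

Now let $g\in C_c^\infty$. Then $R_m(g)$ is a U-statistic whose summands are at most $Ct^{-d}$ and have bounded conditional means. Its variance is thus $O(m^{-1}+m^{-2}t^{-d})$. By Proposition 2.1,

$$J_m(g)\to\mathbb E(g(x)-y)^2+\lambda\int|\nabla g|^2p^2\quad\text{in probability}.$$

We can choose $g$ arbitrarily close to $f^*$ in $L^2(P)$, with this limit arbitrarily close to $J(f^*)$. Since $J_m$ is quadratic,

$$\frac1m\sum_i(\hat f_m-g)^2(x_i)\le J_m(g)-J_m(\hat f_m).$$

The law of large numbers for $(g-f^*)^2$ completes the proof. □

Condition (4) cannot be weakened here either. Take the density of Theorem 4.1(b), a regular kernel and the labels $y=f_0(x)$. Let the bandwidth tend to zero, as slowly as desired, through the values of the first sequence in that theorem. Then

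$$\mathbb E\,J_m(\hat f_m)\le\|f_t-f_0\|_{L^2(P)}^2+\lambda E_t(f_t)\to0,$$

so $\hat f_m$ approaches $f_0$. On the other hand, the second sequence and Proposition 2.2 show that $S_+(f_0)>0$. Hence either $J(f_0)=\infty$, or $J(sf_0)<J(f_0)$ for $s$ slightly below one. In both cases $f^*\ne f_0$.

## 6 Conclusion

For a fixed Lipschitz function, the limit found in [3] needs only a square integrable density. Once the regularizer is minimized, the zeros of the density matter, and (4) is the exact condition on its modulus of continuity. In dimension at least two, the Lipschitz assumption can be relaxed by the factor $\log^{d/(d-1)}(1/r)$ and by no higher power of the logarithm.

The theorem characterizes smoothness classes, and individual densities outside these classes may still behave well. It remains open to describe those densities, and to decide whether slowly decaying kernels, which part (b) does not cover, tolerate rougher ones.

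## Footnotes

¹ The assumption on $K$ in [3] implies that its second moment is finite. The functions there have a bounded Hessian, and they are covered by Proposition 2.1 whenever they, or their gradients, are bounded. The variational statements concern all of $L^2(P)$.
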